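# Limits of nested representations for optimal stopping under dynamic monetary utility functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, duality, nesting depth, lower bounds

**AMS Subject Classification:** 60G40, 49L20, 91B16

## Abstract

Algorithms for optimal stopping under a dynamic monetary utility functional nest evaluations of that functional. We ask how accurate any scheme of nesting depth $k$ can be. The worst case is taken over all horizons, all rewards in $[0,1]$, and all regular, recursive functionals that preserve known payoffs.

Under conditional translation invariance the best upper bound has error exactly $1/(k+1)$, attained by iterating the additive dual of Krätschmer and Schoenmakers. The order $1/k$ persists if positive homogeneity is also assumed. Under positive homogeneity alone no fixed depth improves on the trivial bound, although for rewards bounded away from zero the iterated multiplicative dual has the best possible relative error. For translation invariant functionals and horizon $T$, the depth needed for accuracy $\varepsilon$ is $\min\{1/\varepsilon,\log T\}$ up to a factor $O(\log(1/\varepsilon))$. The lower bounds come from finite min-max models and are not claimed for the subclasses of convex or concave functionals.

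## 1 Introduction

Krätschmer and Schoenmakers [11] extended several methods for Bermudan options to dynamic monetary utility (DMU) functionals. These include policy iteration [10], the additive dual of [14] and [7], and the multiplicative dual of [9]. Their additive dual requires translation invariance, and their multiplicative dual requires positive homogeneity. Their algorithms presuppose a routine for evaluating the functional and call it in a nested way. Each level of nesting multiplies the cost of a simulation, and both the Bellman principle and policy iteration are guaranteed to reach the value only at a depth of the order of the horizon $T$. We study how much a better representation could gain, and whether the two invariance properties are needed for such a gain.

For ordinary conditional expectations, dual bounds were iterated in [4] and [9]. Chen and Goldberg [5] found an expansion with error at most $1/(k+1)$ at depth $k$, for rewards in $[0,1]$ and every horizon. They also showed that this order is sharp for their expansion. However, their example has two dates and is solved at once by the Bellman principle, so it does not restrict other methods. In nonlinear settings, [2] iterates bounds for convex dynamic programs, [13] gives pathwise duals for subadditive functionals, and [3] studies domineering claims under $f$-expectations.

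Our notion of depth is modelled on the rank of Hoover and Keisler [8]. Bartl, Beiglböck and Pammer [1] showed that processes which agree up to a given rank can have different stopping values. This is the closest earlier lower bound known to us, and it is qualitative. Indistinguishable instances built from geometrically separated scales also occur in distributed computing [12].

We determine the exact worst-case error over the class of functionals for which the additive dual of [11] is stated, with rewards in $[0,1]$. The argument of [5] carries over to this class and gives $1/(k+1)$. Our main contribution is the converse: two problems on which all evaluations of depth $k$ agree, but whose values differ by almost $1/(k+1)$. Thus no nested representation improves on the iterated additive dual in the worst case, even by a constant factor and even with infinitely many evaluations. A second construction gives the lower bound $1/(6(k+1))$ for functionals satisfying all seven conditions (C1)–(C7) of [11]. Without translation invariance the worst-case error of an upper bound is $1$ at every depth.

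Section 2 defines nested schemes, and Section 3 iterates the additive dual. Section 4 proves its optimality and extends the lower bound to schemes that observe the state with finite precision. Positive homogeneity is the subject of Section 5. In Section 6 a doubling construction shows that, under translation invariance, depth $O(\log T\log(1/\varepsilon))$ always suffices. One longer proof is deferred to Appendix A.

## 2 Dynamic monetary utility functionals and nested schemes

Consider a filtered probability space $(\Omega,(\mathcal F_t)_{t=0}^T,\mathrm P)$ with $T\ge1$ and trivial $\mathcal F_0$. Relations between random variables hold almost surely. A **DMU functional** is a family $\Phi$ of monotone maps $\Phi_t:L^\infty(\mathcal F_T)\to L^\infty(\mathcal F_t)$. We keep the labels of [11] for the following conditions, in which $A\in\mathcal F_t$ and $V\in L^\infty(\mathcal F_t)$.

- (C2) $\Phi_t(1_AX)=1_A\Phi_t(X)$ (**regularity**).
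- (C3) $\Phi_t(X+V)=\Phi_t(X)+V$ (**conditional translation invariance**).
- (C4) $\Phi_t=\Phi_t\circ\Phi_{t+1}$ (**recursiveness**).
- (C6) $\Phi_t(VX)=V\Phi_t(X)$ if $V\ge0$ (**conditional positive homogeneity**).

We always assume (C2), (C4) and $\Phi_t(V)=V$. These imply time consistency (C1) and normalization (C5). The continuity condition (C7) of [11] follows from (C3).

A **problem** consists of such a space, such a functional, and an adapted reward $Z$ with values in $[0,1]$. We write $\mathcal A$ for the class of problems satisfying (C3), and $\mathcal M$ for the class satisfying (C6). By [11, Theorem 3.3], the Snell envelope $Y_t^*:=\operatorname{ess\,sup}_{\tau\ge t}\Phi_t(Z_\tau)$ obeys the Bellman principle

$$Y_T^*=Z_T,\qquad Y_t^*=Z_t\vee\Phi_t(Y_{t+1}^*). \tag{1}$$

**Definition 2.1** *Fix $T$. An **expression of depth** $0$ has the form $g(Z_0,\dots,Z_T)$. An expression of depth $j+1$ has the form*

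$$g\big(\Phi_{t_1}(X_1),\dots,\Phi_{t_N}(X_N)\big),$$

*where $N$ is arbitrary and the $X_i$ are expressions of depth $j$. Here $g$ is any locally bounded Borel function.*

*For $k\ge1$, a **scheme of depth** $k$ returns an arbitrary function of $T$ and of the numbers $\Phi_0(X)$, where $X$ ranges over all expressions of depth $k-1$. Two problems with the same horizon are **$k$-equivalent** if all these numbers coincide.*

Since $\Phi_T$ is the identity, an expression of depth $j$ also has depth $j+1$. For a class $\mathcal C$ of problems put

$$\delta_k(\mathcal C):=\sup\big\{|Y_0^*-\widetilde Y_0^*| : \text{the two problems lie in }\mathcal C\text{ and are }k\text{-equivalent}\big\}.$$

A scheme is exactly a function that is constant on equivalence classes. Hence the smallest worst-case error on $\mathcal C$ at depth $k$ is $\delta_k(\mathcal C)$ for schemes that must return an upper bound, and $\delta_k(\mathcal C)/2$ for unrestricted schemes.

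**Example 2.2** Recursion (1) is a scheme of depth $T$. The $m$-th policy iterate of [11], started from $\tau_t=t$, has depth $m+1$. The additive dual bound and the consumption bound of [11] have depth $j+2$ when built from an approximate Snell envelope of depth $j$.

## 3 Iterated additive dual upper bounds

In this section we assume (C3).

**Lemma 3.1** *Suppose that $0\le\min_{a\le t\le T}(\Phi_t(X)-Z_t)\le\eta$ for a date $a$ and a constant $\eta$. Then $Y_t^*\le\Phi_t(X)$ for $t\ge a$, and $\Phi_a(X)\le Y_a^*+\eta$.*

**Proof:** The first assertion follows from (1) by backward induction. Put $M_t:=\Phi_t(X)$, and let $\tau$ be the first $t\ge a$ with $M_t\le Z_t+\eta$. By [11, Lemma 5.3], $\Phi_a(H_\tau)=\Phi_a(H_\tau+M_T-M_\tau)$ for every bounded adapted $H$. Taking $H=M$ gives $M_a=\Phi_a(M_\tau)\le\Phi_a(Z_\tau)+\eta$. ■

We now feed the pathwise maximum of the additive dual [11, Theorem 5.5] back into the dual:

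$$X_0:=1,\qquad X_{j+1}:=\max_{0\le t\le T}\big(Z_t-\Phi_t(X_j)+X_j\big). \tag{2}$$

Since $X_1=\max_tZ_t$, the number $\Phi_0(X_k)$ defines a scheme of depth $k$. For conditional expectations this is the expansion of [5], and the next estimate is an adaptation of theirs.

**Proposition 3.2** *Every problem in $\mathcal A$ satisfies $Y_0^*\le\Phi_0(X_k)\le Y_0^*+1/(k+1)$.*

**Proof:** Put $D_j:=\min_t(\Phi_t(X_j)-Z_t)$, so that $X_{j+1}=X_j-D_j$. Monotonicity and (C3) give $\Phi_t(X_{j+1})\ge Z_t$, so all $D_j$ are nonnegative. Therefore $X_j$ is nonincreasing in $j$, and hence so is $D_j$. It follows that

$$(k+1)D_k\le D_0+\dots+D_k=1-X_{k+1}\le1-Z_T\le1.$$

Now apply Lemma 3.1. ■

## 4 Optimality of the additive dual

All our examples have the following form. For some $n$, the state space is

$$E:=\{\bot,\top\}\cup\big(\{0,\dots,n\}\times\{0,\dots,T\}\big).$$

A state $(j,d)$ has **level** $j$ and **deadline** $d$. Let $E_j$ be the set of states of level at least $j$; it contains neither $\bot$ nor $\top$. For $e\in E$ and $t<T$ we specify a monotone map $\psi_e^t:\mathbb R^E\to\mathbb R$ that preserves constants. We always take $\psi_\bot^t(x)=x(\bot)$ and $\psi_\top^t(x)=x(\top)$.

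Let $\Omega=E^T$ carry the uniform measure and the filtration of its coordinates $S_1,\dots,S_T$. Given an initial state $S_0$, define $\Phi_T(X):=X$ and

$$\Phi_t(X)(S_0,\dots,S_t):=\psi_{S_t}^t\big(\Phi_{t+1}(X)(S_0,\dots,S_t,\,\cdot\,)\big). \tag{3}$$

This functional satisfies our standing assumptions. It inherits translation invariance and positive homogeneity from the maps $\psi_e^t$. The reward is $Z_t=z(S_t)$, where $z$ is constant on $E_0$. By (1), $Y_t^*=y_t(S_t)$ with

$$y_T=z,\qquad y_t(e)=z(e)\vee\psi_e^t(y_{t+1}).$$

For $j<l$ we consider the following property.

> **H$(j,l)$.** Let $x_0,\dots,x_T\in\mathbb R^E$. If $x_T$ is constant on $E_j$, and $x_t(e)=\psi_e^t(x_{t+1})$ for all $e\in E_j$ and $t<T$, then every $x_t$ is constant on $E_l$.

Note that the values of $x_t$ outside $E_j$ are arbitrary.

**Lemma 4.1** *Let $0=j_0<\dots<j_k=n$, and suppose that H$(j_i,j_{i+1})$ holds for all $i<k$. Then any two initial states in $E_n$ give $k$-equivalent problems.*

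**Proof:** Regard expressions as functions of $(S_0,\dots,S_T)\in E^{T+1}$. Call a function *$j$-blind* if it does not change when a coordinate lying in $E_j$ is replaced by another element of $E_j$. Expressions of depth $0$ are $0$-blind. It therefore suffices to show that, under H$(j,l)$, the function $\Phi_t(X)$ is $l$-blind whenever $X$ is $j$-blind.

By (3) and backward induction, each $\Phi_u(X)$ is $j$-blind in the coordinates before $u$. So only coordinate $t$ of $\Phi_t(X)$ needs attention. Fix $e_0,\dots,e_{t-1}\in E$ and a state $*\in E_j$, and put

$$x_u(e):=\Phi_u(X)(e_0,\dots,e_{t-1},*,\dots,*,e),\qquad t\le u\le T,$$

with $u-t$ stars. Then $x_T$ is constant on $E_j$. Blindness of $\Phi_{u+1}(X)$ in coordinate $u$ gives $x_u(e)=\psi_e^u(x_{u+1})$ for $e\in E_j$. Extend the sequence to $u<t$ by this recursion. By H$(j,l)$, the vector $x_t$ is constant on $E_l$. ■

We turn to the main example. Fix integers $k\ge1$, $m\ge2$ and $T\ge2m^k$, and take $n=k$. For readability we measure all amounts in units of $1/(k+1)$. The rewards are

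$$z(\bot)=0,\qquad z=k\ \text{ on }E_0,\qquad z(\top)=k+1.$$

For $j<k$ put

$$r_j:=m^{-(j+1)},\qquad s_j:=r_j+\dots+r_{k-1},\qquad p_j(l):=1\wedge lr_j,$$

and let $s_k:=0$. Starting from $B_0^t(x):=x(\top)$, define recursively in $j$

$$\psi_{j,d}^t(x):=\begin{cases}B_j^t(x)\wedge\big[(x(j,d)-s_j)\vee(x(\bot)+j)\big],&d>t,\\ B_j^t(x),&d\le t,\end{cases} \tag{4}$$

$$B_{j+1}^t(x):=\min_{t\le d\le T}\big[p_j(d-t)+\psi_{j,d}^t(x)\big]. \tag{5}$$

These maps are monotone and translation invariant, and they vanish at $x=0$. So every initial state gives a problem in $\mathcal A$.

One may read (4) and (5) as a game. In state $(j,d)$ a minimizing player holds a lease that earns $s_j$ per period until date $d$. Her opponent may close the position and collect the premium $j$. She may instead move to $\top$, or prepay a lease of lower level. Holding a lease of level $j+1$ resembles holding one of level $j$ while paying the rent $r_j$ as it falls due.

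Lemma 4.2 shows that prepayment does her no harm against a claim that cannot tell the two levels apart. Lemma 4.3 shows that it does harm her against a stopper, who can stop just after she has paid.

**Lemma 4.2** *The maps (4) satisfy H$(j,j+1)$ for $0\le j<k$.*

**Proof:** Let $x_0,\dots,x_T$ be as in H$(j,j+1)$. We show by backward induction that $x_t$ equals a constant $\beta_t$ on $E_{j+1}$, and that

$$\beta_t=p_j(d-t)+x_t(j,d)\quad\text{for some }d\ge t. \tag{6}$$

For $t=T$ take $d=T$. Assume the assertion at $t+1$, with deadline $d\ge t+1$. We have $p_j(d-t)\le p_j(d-t-1)+r_j$ and $p_j(d-t)\le1$. Hence

$$\begin{aligned}\beta_t:=B_{j+1}^t(x_{t+1})&\le p_j(d-t)+\big[(x_{t+1}(j,d)-s_j)\vee(x_{t+1}(\bot)+j)\big]\\&\le(\beta_{t+1}-s_{j+1})\vee(x_{t+1}(\bot)+j+1).\end{aligned}$$

Since $s_i$ decreases in $i$, the square bracket in (4), evaluated at $x_{t+1}$, is at least $\beta_t$ at every level $i\ge j+1$. So $B_i^t(x_{t+1})=\beta_t$ implies $x_t(i,d')=\beta_t$ for all $d'$. For $i<k$ this in turn gives $B_{i+1}^t(x_{t+1})=\beta_t$ by (5). Thus $x_t=\beta_t$ on $E_{j+1}$. Finally, (6) holds for a deadline attaining the minimum in (5). ■

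**Lemma 4.3** *We have $y_0(k,T)=k$ and $y_0(k,0)\ge k+1-k/(m-1)$.*

**Proof:** Clearly $y_t(\bot)=0$, $y_t(\top)=k+1$, and $y_t\ge k$ on $E_0$. If $y_{t+1}(k,T)=k$, then the square bracket in (4) equals $k$ at the state $(k,T)$. This proves the first assertion.

Put $\kappa:=1/(m-1)$, so that $s_j\le\kappa$ and $s_{j+1}\le\kappa r_j$. Put also $N_0:=0$ and $N_j:=m+\dots+m^j$. We claim that

$$b_j(t):=B_j^t(y_{t+1})\ge k+1-j\kappa\qquad\text{whenever }t+N_j<T. \tag{7}$$

This is clear for $j=0$. Assume it for $j$, let $t+N_{j+1}<T$, and consider the term with deadline $d$ in (5).

If $d-t\ge m^{j+1}$, the price is $1$. The term is then at least $1+\big(b_j(t)\wedge(k-\kappa)\big)\ge k+1-(j+1)\kappa$.

If $d-t<m^{j+1}$, then (7) applies at all dates from $t$ to $d$. The numbers $v_u:=\psi_{j,d}^u(y_{u+1})$ satisfy

$$v_d=b_j(d),\qquad v_u\ge b_j(u)\wedge(v_{u+1}-s_j)\quad(t\le u<d). \tag{8}$$

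Hence $v_t\ge k+1-j\kappa-(d-t)s_j$. Adding the price $(d-t)r_j$ gives at least

$$k+1-j\kappa-(d-t)s_{j+1}\ge k+1-(j+1)\kappa.$$

This proves (7). Since $N_k<2m^k\le T$ and $y_0(k,0)\ge b_k(0)$, the lemma follows. ■

**Theorem 4.4** *For $k\ge1$, $m\ge2$ and $T\ge2m^k$ there are two $k$-equivalent problems in $\mathcal A$, with horizon $T$ and finite $\Omega$, whose values differ by at least*

$$\frac1{k+1}\Big(1-\frac k{m-1}\Big).$$

*Consequently*

$$\delta_k(\mathcal A)=\frac1{k+1},$$

*and (2) has the smallest worst-case error on $\mathcal A$ among all upper bounds of depth $k$.*

**Proof:** Use the initial states $(k,T)$ and $(k,0)$, and combine Lemmas 4.1–4.3. Letting $m\to\infty$ gives $\delta_k(\mathcal A)\ge1/(k+1)$. Proposition 3.2 gives the reverse inequality. ■

**Remark 4.5** The constant $1/(k+1)$ is unchanged if we require strict monotonicity. Keep $s_k=0$, but take $s_j-s_{j+1}=r_j+\gamma$ for a small $\gamma>0$. After forming the maps (4), replace every $\psi_e^t(x)$ in (3) by $(1-\gamma)\psi_e^t(x)+\gamma\bar x$, where $\bar x$ is the average of $x$ over $E$. Then (6) becomes $p_j(d-t)+x_t(j,d)\le\beta_t+\gamma$, and the larger difference $s_j-s_{j+1}$ absorbs the extra $\gamma$. The two values depend continuously on $\gamma$.

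The simulation setting of [11, Section 8] also allows functions of an underlying state process. For finite schemes of finite precision, this does not help in the worst case.

**Proposition 4.6** *Consider a scheme of depth $k$ that uses finitely many expressions. Allow each of its functions $g$ to depend arbitrarily on an observed path $(\xi_1,\dots,\xi_T)\in\mathbb N^T$, but require each $g$ to take finitely many values. For every $k$-equivalent pair from Lemma 4.1 there are injections $c_t:E\to\mathbb N$ such that, with $\xi_t=c_t(S_t)$, the scheme returns the same number for both problems.*

**Proof:** Freezing the argument $\xi$ at a point $\ell\in\mathbb N^T$ produces expressions in the sense of Definition 2.1. Colour $\ell$ by the table of values on $E^{T+1}$ of all frozen expressions and their subexpressions. There are finitely many colours.

By the product Ramsey theorem [6], every finite colouring of $\mathbb N^T$ is constant on some box $I_1\times\dots\times I_T$ with $|I_t|=|E|$. Choose bijections $c_t:E\to I_t$. Then $\xi$ always lies in this box. By induction on the depth, each expression agrees with its frozen version at any fixed point of the box. The assertion now follows from $k$-equivalence. ■

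Here $\xi$ generates the full filtration. The coding has to depend on the scheme, since a scheme tailored to one known model could simply use its Snell envelope.

## 5 Multiplicative dual upper bounds and positive homogeneity

For $0<\rho<1$, let $\mathcal M_\rho$ consist of the problems in $\mathcal M$ with $Z\ge\rho$. Iterating the multiplicative dual of [11, Theorem 6.3] gives

$$X_0:=1,\qquad X_{j+1}:=\max_{0\le t\le T}\frac{Z_tX_j}{\Phi_t(X_j)}. \tag{9}$$

**Theorem 5.1** *Let $k\ge1$ and $\lambda:=\rho^{-1/(k+1)}$.*

*(i) On $\mathcal M_\rho$, iteration (9) satisfies $Y_0^*\le\Phi_0(X_k)\le\lambda Y_0^*$.*

*(ii) No scheme of depth $k$ satisfies these inequalities on all of $\mathcal M_\rho$ with a factor smaller than $\lambda$.*

*(iii) $\delta_k(\mathcal M)=1$.*

**Proof:** (i) The functional $X\mapsto\log\Phi_t(\exp X)$ satisfies the standing assumptions and (C3). By (1), the Snell envelope of $\log Z$ under this functional is $\log Y^*$. Taking logarithms turns (9) into (2), up to the affine change of scale from $[\log\rho,0]$ to $[0,1]$. So Proposition 3.2 applies.

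(ii) The maps (4) extend to vectors with entries in $[-\infty,\infty)$, and the proof of Lemma 4.2 remains valid for such vectors. For $e\in E_0$ define

$$\widehat\psi_e^t(x):=x(\top)\wedge\lambda^{\psi_e^t(\log_\lambda x^+)},$$

where $\log_\lambda0=-\infty$. These maps are monotone and positively homogeneous, and they preserve constants. Since $\psi_e^t(x)\le x(\top)$, we have

$$\log_\lambda\big(\widehat\psi_e^t(x)^+\big)=\psi_e^t(\log_\lambda x^+).$$

Thus, if $(x_t)$ satisfies the hypothesis of H$(j,j+1)$ for $\widehat\psi$, then $(\log_\lambda x_t^+)$ satisfies it for $\psi$. It follows that $\psi_e^t(\log_\lambda x_{t+1}^+)$, and hence $\widehat\psi_e^t(x_{t+1})$, does not depend on $e\in E_{j+1}$. So $\widehat\psi$ has property H$(j,j+1)$.

Use the reward $\rho\lambda^z\in[\rho,1]$, whose Snell envelope is $\rho\lambda^{y_t}$. By Lemmas 4.1 and 4.3, the initial states $(k,T)$ and $(k,0)$ give $k$-equivalent problems with values $\lambda^{-1}$ and at least $\lambda^{-k/(m-1)}$. Let $m\to\infty$.

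(iii) The same examples give $\delta_k(\mathcal M)\ge1-\lambda^{-1}$. Let $\rho\downarrow0$. ■

If both (C3) and (C6) hold, a scheme may combine the two duals and rescale martingale increments separately at each date. This does not improve the order of the error.

**Theorem 5.2** *For every $k\ge1$,*

$$\frac1{6(k+1)}\le\delta_k(\mathcal A\cap\mathcal M)\le\frac1{k+1}.$$

The upper bound is Proposition 3.2. The lower bound is proved in Appendix A.

## 6 Dependence on the horizon

The horizons in Theorem 4.4 grow rapidly with $k$. The next result shows that very long horizons are unavoidable. Its proof combines (2) with the familiar device of recursive doubling.

**Theorem 6.1** *Let $n\ge1$ and $h:=\lceil\log_2T\rceil$. There is a scheme of depth $2n(h+1)$ that returns a number in $[Y_0^*,Y_0^*+2^{-n}]$ for every problem in $\mathcal A$ with horizon $T$.*

**Proof:** Suppose that an adapted process $U$, given by expressions of depth $D$, satisfies

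$$U_T=Z_T,\qquad\Phi_t(U_{t+1})\le U_t,\qquad Y_t^*\le U_t\le Y_t^*+2\eta. \tag{10}$$

Initially we may take $U_t=1$ for $t<T$, with $D=0$ and $\eta=1/2$. We shall halve the error using $2h+2$ further levels.

Call $X\in L^\infty(\mathcal F_b)$ *good on* $[a,b]$ if the following three conditions hold.

1. $X\ge U_b$, and $\Phi_t(X)\ge Z_t$ for $a\le t<b$.
2. $\Phi_a(X)\le U_a$.
3. Almost surely, either $X=U_b$ or $\Phi_t(X)\le Z_t+\eta$ for some $a\le t<b$.

The variable $U_{a+1}+(Z_a-\Phi_a(U_{a+1}))^+$ is good on $[a,a+1]$ and has depth $D+1$.

Now let $X'$ be good on $[a,c]$ and $X''$ good on $[c,b]$, where $a<c<b$. Put $V:=\Phi_c(X'')$. Conditions 1 and 2, together with (1), give $Y_c^*\le V\le U_c$. Hence $U_c\le V+2\eta$. Define

$$W_0:=X',\qquad W_{l+1}:=V\vee\Big(W_l-\min_{a\le t<c}\big(\Phi_t(W_l)-Z_t\big)\Big),\quad l=0,1,$$

and put $X:=W_2-V+X''$. As in Proposition 3.2, we have $\Phi_t(W_l)\ge Z_t$ for $a\le t<c$, and $W_0\ge W_1\ge W_2\ge V$. The $W_l$ are $\mathcal F_c$-measurable, so

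$$\Phi_t(X)=\Phi_t(W_2)\quad(t\le c),\qquad\Phi_t(X)=W_2-V+\Phi_t(X'')\quad(t\ge c).$$

Thus $X$ satisfies conditions 1 and 2 on $[a,b]$.

For condition 3, consider the event that $\Phi_t(W_2)>Z_t+\eta$ for all $a\le t<c$. On this event the same inequalities hold for $W_0$ and $W_1$. Therefore $W_0=U_c\le V+2\eta$, then $W_1\le V+\eta$, and finally $W_2=V$. On this event, $X$ thus inherits condition 3 from $X''$. So $X$ is good on $[a,b]$.

Each merger costs two levels. By repeated bisection, every interval $[a,T]$ carries a good variable $X^{(a)}$ of depth $D+2h+1$, where $X^{(T)}:=Z_T$. Since $U_T=Z_T$, Lemma 3.1 applies to each $X^{(a)}$. Put

$$U_t':=\min_{a\le t}\Phi_t(X^{(a)}).$$

Then $U_T'=Z_T$ and $Y_t^*\le U_t'\le Y_t^*+\eta$. Moreover, $\Phi_t(U_{t+1}')\le\Phi_t(X^{(a)})$ for every $a\le t$, so $\Phi_t(U'_{t+1})\le U'_t$. Hence $U'$ satisfies (10) with half the error, and it has depth $D+2h+2$. Perform this step $n$ times and return the last $U_0'=\Phi_0(X^{(0)})$. ■

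**Corollary 6.2** *Let $T\ge2$ and $0<\varepsilon\le1/2$. Let $k(T,\varepsilon)$ be the least depth of a scheme that returns an upper bound with error at most $\varepsilon$ for all problems in $\mathcal A$ with horizon $T$. Then*

$$\min\Big\{\frac1{2\varepsilon}-1,\ \frac{\log(T/2)}{\log(1/\varepsilon)}\Big\}\le k(T,\varepsilon)\le\min\Big\{\Big\lceil\frac1\varepsilon\Big\rceil-1,\ 2\big(\lceil\log_2T\rceil+1\big)\Big\lceil\log_2\frac1\varepsilon\Big\rceil\Big\}.$$

**Proof:** The upper bound combines Proposition 3.2 and Theorem 6.1. For the lower bound, write $k=k(T,\varepsilon)$ and suppose that $2(k+1)<1/\varepsilon$. If $T\ge2(2k+1)^k$, then Theorem 4.4 with $m=2k+1$ gives $k$-equivalent problems whose values differ by more than $\varepsilon$, which is impossible. Hence $T<2(2k+1)^k<2\varepsilon^{-k}$. ■

### Concluding remark

When iterated, each of the two duals of [11] is optimal in the worst case on its own class of functionals: the additive dual for absolute error, and the multiplicative dual for relative error with rewards bounded away from zero. These results concern nesting depth with exact evaluations, and they do not estimate the number of simulations. Our examples use both minima and maxima, and we prove no lower bound within the convex or the concave functionals. The exact constant in Theorem 5.2 and the logarithmic factor in Corollary 6.2 are left open.

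## A Appendix

**Proof of Theorem 5.2:** We use the framework of Section 4 with $n=2k$. Payments are now represented by probabilities of jumping to $\top$ or $\bot$.

*Construction.* Put $p:=1/(n+2)$ and $q_i:=(1-p)^{i+1}$ for $0\le i\le n$. Then $q_i>1/3$ and $1-q_i\ge p$. Fix $0<\eta\le1/2$, and set $L_0:=1$ and $s_0:=\eta$. For $1\le i<n$, choose an integer $L_i$ so large that $s_i:=\eta/L_i$ satisfies

$$s_i\le s_{i-1}/2,\qquad(1-s_{i-1}/2)^{L_i}\le s_i/2. \tag{11}$$

Put $s_n:=0$ and take $T>L_0+\dots+L_{n-1}$. For $x\in\mathbb R^E$ write

$$u:=x(\top),\qquad b:=x(\bot)\wedge x(\top),\qquad a:=u-b,$$

$$K_i(v):=\big((1-s_i)v+s_ib\big)\vee(u-q_ia).$$

Suppressing the argument $x$, define $B_0^t:=u$ and

$$\psi_{i,d}^t:=\begin{cases}B_i^t\wedge K_i(x(i,d)),&d>t,\\ B_i^t,&d\le t,\end{cases}$$

$$B_{i+1}^t:=\psi_{i,(t+L_i)\wedge T}^t\wedge\big(pu+(1-p)\psi_{i,T}^t\big). \tag{12}$$

Since $u-q_ia=(1-q_i)u+q_ib$, these maps are built from minima, maxima and convex combinations. They therefore define problems in $\mathcal A\cap\mathcal M$. Also $b\le\psi_{i,d}^t\le B_i^t\le u$ and $B_{i+1}^t\le B_i^t$.

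We need two facts about $K_i$:

$$K_i(v)>u-q_ia\quad\Longrightarrow\quad v-b\ge pa, \tag{13}$$

$$K_{i+1}(v)\ge K_i(v)+pas_i/2\qquad(i<n). \tag{14}$$

The premise of (13) says that $(1-s_i)(v-b)>(1-q_i)a\ge pa$, which gives the conclusion. Under this premise, the increase in (14) is at least $(s_i-s_{i+1})(v-b)\ge pas_i/2$. Otherwise it is at least $(q_i-q_{i+1})a=pq_ia\ge pas_i/2$.

*Property H$(i,i+2)$ for $i\le n-2$.* Let $x_0,\dots,x_T$ satisfy the hypothesis of this property. At date $t<T$, the quantities $u,b,a,K_l,B_l^t$ refer to the vector $x_{t+1}$. Put

$$V_t:=x_t(i,T),\qquad W_t:=x_t(i+1,T).$$

Backward induction gives $x_t(l,d)\ge x_t(l,T)$ for all $l\ge i$ and all $d$. By (12) it follows that $B_{i+1}^t\ge V_t$ and $B_{i+2}^t\ge W_t$. A further backward induction, using (14), gives $W_t\ge V_t$.

Fix a deadline $d$, and set

$$\Delta_t:=x_t(i+1,d)-W_t,\qquad\Gamma_t:=x_t(i+1,d)-V_t.$$

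Then $0\le\Delta_t\le\Gamma_t$. For $t<T$, (12) gives $\Gamma_t\le p(u-V_t)\le pa$. With $\theta:=1-s_i/2$ we claim that

$$\Delta_t\le\theta^{d-t}\Gamma_t\qquad(t\le d). \tag{15}$$

This is clear if $t=d$ or $\Delta_t=0$. So let $t<d$ and $\Delta_t>0$, and assume (15) at $t+1$. We then have $V_t\le W_t<B_{i+1}^t\le B_i^t$, whence

$$W_t=K_{i+1}(W_{t+1}),\qquad V_t=K_i(V_{t+1}).$$

If $V_t=u-q_ia$, then (12) would give $B_{i+1}^t\le u-q_{i+1}a\le W_t$, a contradiction. Therefore $V_t=(1-s_i)V_{t+1}+s_ib$, and (13) yields $V_{t+1}-b\ge pa\ge\Gamma_t$.

Put $\sigma:=1-s_{i+1}$. The function $K_{i+1}$ is $\sigma$-Lipschitz, so $\Delta_t\le\sigma\Delta_{t+1}$. Furthermore,

$$\begin{aligned}\Gamma_t-\Delta_t=W_t-V_t&\ge\sigma(W_{t+1}-V_{t+1})+(s_i-s_{i+1})(V_{t+1}-b)\\&\ge\sigma(\Gamma_{t+1}-\Delta_{t+1})+\tfrac12s_i\Gamma_t.\end{aligned}$$

Using (15) at $t+1$, we obtain

$$\theta\Gamma_t\ge\Delta_t+\sigma\Delta_{t+1}\big(\theta^{-(d-t-1)}-1\big)\ge\theta^{-(d-t-1)}\Delta_t.$$

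This proves (15).

For $t<T$, now take $d=(t+L_{i+1})\wedge T$. If $d=T$, then $\Delta_t=0$. Otherwise (11) and (15) give $\Delta_t\le pas_{i+1}/2$. In both cases, (12) and (14) imply

$$B_{i+2}^t\le W_t+\Delta_t\le K_{i+1}(W_{t+1})+pas_{i+1}/2\le K_{i+2}(W_{t+1}). \tag{16}$$

We conclude by backward induction that $x_t$ equals a constant $\beta_t\ge W_t$ on $E_{i+2}$. This holds at $T$. Assume it at $t+1$, and put $\beta_t:=B_{i+2}^t\ge W_t$. By (14) and (16), $K_l(\beta_{t+1})\ge\beta_t$ for all $l\ge i+2$. So $B_l^t=\beta_t$ implies $x_t(l,d)=\beta_t$ for every $d$. For $l<n$ this gives $B_{l+1}^t=\beta_t$ by (12), because $\beta_t\le u$.

Thus H$(i,i+2)$ holds. By Lemma 4.1, with the levels $0,2,\dots,2k$, the initial states $(n,T)$ and $(n,0)$ give $k$-equivalent problems.

*The two values.* Take $z(\bot)=0$, $z(\top)=1$, and $z=c:=1-q_n$ on $E_0$. For each vector $y_{t+1}$ we have $u=a=1$ and $b=0$. Since $K_n(c)=c$, it follows that $y_0(n,T)=c$.

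Put $w:=p+(1-p)c=c+pq_n$. We claim that

$$B_i^t(y_{t+1})\ge w-i\eta\qquad\text{whenever }t+L_0+\dots+L_{i-1}<T.$$

For $i=0$ this is clear. For the induction step, note that $K_i(v)\ge v-s_i$ for $v\le1$. The argument of (8) bounds the first term in (12) from below by

$$w-i\eta-L_is_i=w-(i+1)\eta.$$

Since $y_{t+1}\ge c$ on $E_0$, the second term is at least

$$p+(1-p)\big((w-i\eta)\wedge(c-\eta)\big)\ge w-(i+1)\eta.$$

This proves the claim. Therefore

$$y_0(n,0)-y_0(n,T)\ge pq_n-n\eta.$$

As $pq_n>1/(6(k+1))$, a sufficiently small $\eta$ completes the proof. ■
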